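# Reinforcement Learning Is Statistically Equivalent to Generative Modeling of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent offline-to-online reinforcement learning (RL) methods fit a generative model to collected data and steer it toward the current policy with contrastively learned energies. We determine when this approach can be sample efficient. Suppose the only prior knowledge about an MDP is that its state distributions lie in a convex class $\mathcal G$. We prove that RL has polynomial sample complexity **if and only if** $\mathcal G$ can be learned in total variation from polynomially many i.i.d. samples.

Sufficiency is a black-box reduction. Any generative or contrastive learner that works on replay distributions yields a complete exploration algorithm, with no assumption of coverability, low rank, Bellman completeness or value realizability. Necessity holds for every convex class, even with two actions, logarithmic horizon, and offline data of concentrability 4. The results are information-theoretic and depend on the state space only through the logarithm of its size.

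## 1 Introduction

An offline-to-online agent must learn about new policies from data that other policies collected. Liu et al. (2024) address this shift with Energy-Guided Diffusion Sampling (EDIS). They model the data distribution itself and tilt it toward the current policy using energies trained by contrastive learning. Their analysis covers one iteration and takes the generator's errors as given. It leaves open how to reach policies that have never been run, and whether a good generator leads to a good final policy.

Existing theory supplies such guarantees under additional structure. Huang et al. (2023) assume low-rank dynamics. Amortila et al. (2024a) assume coverability and a realizable value class, besides a model of density ratios. For evaluating one fixed policy, van der Laan and Kallus (2026) show that a realizable ratio is enough. All of these are sufficient conditions, which suggests a more basic question:

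*Is the ability to learn state distributions sufficient for RL, and is it necessary?*

For convex classes of state distributions, both answers are yes (Thm. 4.4). Convexity is natural here because a replay buffer is a mixture over policies. The proof has two main parts.

First, **learnability already limits how much there is to explore** (Thm. 4.1). If many policies reached disjoint regions, a random mixture of them would defeat any learner. Combining this with a procedure that certifies its own energies turns an arbitrary learner into an RL algorithm (Thm. 4.2).

Second, **every convex class of large entropy contains a hard control problem** (Thm. 4.3). We select two of its members whose difference is invisible in samples, and build a combination lock whose state distributions stay exactly on the segment between them.

One consequence concerns the value of offline data. If a convex class is not polynomially learnable online, then offline data with constant concentrability does not make it so.

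## 2 Preliminaries

### 2.1 Markov Decision Processes and Policy Learning

An episodic MDP has a finite state space $\mathcal S$, $A$ actions and horizon $H$. Its initial distribution $d_1$, transitions $P_h$ and random rewards in $[0,1]$ are unknown. We write $b=1+\log|\mathcal S|$, which is essentially the description length of a state. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

The agent is given a finite class $\Pi$ of Markov policies. Policy $\pi$ has state distribution $d_h^\pi$ at step $h$ and expected return $J(\pi)$. A policy $\hat\pi$, not necessarily in $\Pi$, is *$\epsilon$-optimal* if $J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\epsilon$. The *replay distributions* at step $h$ are
$$\mathcal R_h=\operatorname{conv}\{d_h^\pi:\pi\in\Pi\}.$$

For $\mathcal G\subseteq\Delta(\mathcal S)$, a *$\mathcal G$-problem* is an MDP and a class $\Pi$ with $d_h^\pi\in\mathcal G$ for all $\pi\in\Pi$ and all $h$. Nothing else is assumed about transitions or rewards. The *entropy* $D(\mathcal G,\epsilon)$ is the logarithm of the largest size of a subset of $\mathcal G$ with pairwise distances at least $\epsilon$.

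### 2.2 Generative and Contrastive Learners

**Definition 2.1.** An *$(m,\alpha)$-generator* for $\mathcal G$ maps $m$ i.i.d. samples from any $p\in\mathcal G$ to a distribution $\hat p$ with $\mathbb E\|\hat p-p\|\le\alpha$.

An *$(m,\alpha)$-energy learner* for $\mathcal G$ maps $m$ i.i.d. samples from each of any $p,q\in\mathcal G$ to a function $f:\mathcal S\to[0,1]$ with $\mathbb E\,\mathrm{err}(f;p,q)\le\alpha$, where
$$\mathrm{err}(f;p,q)=\sum_s\big|(1-f(s))p(s)-f(s)q(s)\big| .$$

Thus $f$ estimates the optimal contrastive classifier $p/(p+q)$, and $\log((1-f)/f)$ estimates the energy that tilts $q$ into $p$. Both kinds of learner see only states and are not told which policies produced them. The losses are convex, so we may average out internal randomness and take the learners to be deterministic.

An $(m,\alpha)$-generator gives an $(m,2\alpha)$-energy learner. Indeed, $f=\hat p/(\hat p+\hat q)$ satisfies $(1-f)\hat p=f\hat q$, so its error is at most $\|p-\hat p\|+\|q-\hat q\|$.

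## 3 CES: Certified Energy Sampling

Our algorithm cannot train an energy on samples from every policy, because $\Pi$ may be exponentially large. It instead searches the learner's possible outputs for energies that agree with the observed transitions.

### 3.1 Candidate Energies from a Black-Box Learner

Fix $\mu_h\in\mathcal R_h$ for each $h$, so that $\mu_1=d_1$. The data at step $h$ are $N$ i.i.d. tuples $(s,a,r,s')$ with $s\sim\mu_h$ and $a$ uniform. We write $\hat{\mathbb E}_h$ for their empirical average.

Take an $(m,\alpha)$-energy learner that is valid on every $\mathcal R_h$, and a clipping level $C\ge1$. Let $\mathcal W$ contain the constant $1$ and the weights
$$w_f=\min\{C,\ f/(1-f)\}$$
for all possible outputs $f$. The learner has $|\mathcal S|^{2m}$ possible inputs, so $|\mathcal W|\le e^{2mb}$. Let $\mathcal B$ contain $\mathcal S$ and all sets $\{w>w'\}$ with $w,w'\in\mathcal W$.

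### 3.2 Selecting Energies by Conservation of Mass

Define
$$\hat F_h(w,B)=\hat{\mathbb E}_h\big[w(s)\mathbf 1\{s\in B\}\big],\qquad \hat T_h^\pi(w,B)=\hat{\mathbb E}_h\big[w(s)A\pi_h(a|s)\mathbf 1\{s'\notin B\}\big],$$
$$\xi=CA\sqrt{\frac{6mb+\log(12H|\Pi|/\delta)}{2N}},\qquad \zeta=(C+1)\alpha+\xi .$$

A sequence $w_1\equiv1,\ w_2,\dots,w_H\in\mathcal W$ is *feasible for $\pi$* if
$$\hat F_{h+1}(w_{h+1},B)+\hat T_h^\pi(w_h,B)\le1+2\zeta\qquad\text{for all }h<H,\ B\in\mathcal B. \tag{1}$$
In words, the mass claimed inside $B$ and the mass seen arriving outside $B$ cannot total much more than one.

Let $w^\pi$ be a feasible sequence minimizing the missing mass $\sum_h(1-\hat F_h(w_h,\mathcal S))_+$, and let $\hat U(\pi)$ be the minimum. The return is estimated by
$$\hat J(\pi)=\sum_h\hat{\mathbb E}_h\big[w_h^\pi(s)A\pi_h(a|s)\,r\big].$$

**Theorem 3.1.** *Let $U_C(\pi)=\sum_h\|(d_h^\pi-C\mu_h)_+\|$. With probability at least $1-\delta$, every $\pi\in\Pi$ has a feasible sequence, and for all $h$,*
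$$\|w_h^\pi\mu_h-d_h^\pi\|\le2\hat U(\pi)+10H\zeta,\qquad \hat U(\pi)\le U_C(\pi)+H\zeta,$$
$$|\hat J(\pi)-J(\pi)|\le H\big(2\hat U(\pi)+11H\zeta\big).$$

The observable number $\hat U(\pi)$ is informative in both directions. If it is small, the reweighted data are nearly on-policy. If it is large, $\pi$ really does visit states that the data miss.

### 3.3 Exploration under the Certificate

CES starts with one policy $\pi_1\in\Pi$. In round $k$ it collects fresh data with $\mu_h=\frac1k\sum_{i\le k}d_h^{\pi_i}$. If some policy has $\hat U(\pi)>\epsilon/4$, that policy becomes $\pi_{k+1}$. Otherwise CES stops. Pseudo-code is given in Appx. B.

## 4 Theoretical Analysis

All proofs are in Appx. A. The quantity $\sum_s\max_\pi d_h^\pi(s)$ is the state version of the coverability coefficient (Xie et al., 2023), which is usually assumed to be small. Our first result derives an approximate form of this assumption from learnability.

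**Theorem 4.1 (Learnability limits exploration).** *If a convex set $\mathcal R\subseteq\Delta(\mathcal S)$ has an $(m,\alpha)$-energy learner, then for all $K$ and all $d_1,\dots,d_K\in\mathcal R$,*
$$\sum_s\max_{k\le K}d_k(s)\le4m+2\alpha K .$$

Each round in which CES continues increases this sum at some step, so the number of rounds is bounded.

**Theorem 4.2 (Sufficiency).** *Suppose that for each $\alpha>0$ we are given an $(m(\alpha),\alpha)$-energy learner valid on every $\mathcal R_h$. For $\epsilon\in(0,1]$, put*
$$K=\Big\lceil\frac{40H}{\epsilon}\,m\Big(\frac{\epsilon}{20H}\Big)\Big\rceil,\qquad \alpha_1=\frac{\epsilon}{44H(K+1)} .$$
*With probability at least $1-\delta$, CES stops after*
$$O\!\left(\frac{K^3A^2H^3}{\epsilon^2}\Big(b\,m(\alpha_1)+\log\frac{KH|\Pi|}{\delta}\Big)\right)$$
*episodes. It then has $\|w_h^\pi\mu_h-d_h^\pi\|\le\epsilon$ for all $\pi\in\Pi$ and all $h$, and $\arg\max_\pi\hat J(\pi)$ is $2H\epsilon$-optimal.*

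The learner need only succeed on replay distributions of the true MDP, and may behave arbitrarily elsewhere. A polynomial learning curve $m(\cdot)$ gives polynomial sample complexity.

One might expect control to be much easier than modeling, since most details of a state distribution could be irrelevant to the reward. In the worst case over $\mathcal G$-problems, this expectation fails for every convex $\mathcal G$. Call a problem *well covered* if $A=2$ and $d_h^\pi\le4d_h^{\rm unif}$ for all $\pi\in\Pi$ and all $h$, where $\mathrm{unif}$ is the uniformly random policy.

**Theorem 4.3 (Necessity).** *There is an absolute constant $c$ with the following property. Let $\mathcal G$ be convex, $\epsilon\in(0,1]$, $n\ge\epsilon^{-2}$ and $H\ge\log_2n+20$. Let $\Pi$ consist of the $2^{H-1}$ fixed binary sequences of actions for steps $1,\dots,H-1$. Suppose an algorithm using $n$ episodes returns an $\epsilon/20$-optimal policy with probability at least $2/3$ on every well-covered $\mathcal G$-problem with this $H$ and $\Pi$. Then*
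$$D(\mathcal G,\epsilon)\le c\,n^3b^2(H/\epsilon)^9 .$$

The RL accuracy and the entropy scale differ only by a constant factor. The algorithm may spend any of its episodes on the uniform policy, so $n$ can be read as the total number of offline and online episodes.

**Theorem 4.4 (Equivalence).** *Let $\mathcal G_k\subseteq\Delta(\mathcal S_k)$, $k\ge1$, be convex classes with $\log|\mathcal S_k|\le\mathrm{poly}(k)$. "Polynomial" means polynomial in $k$ and the inverse accuracy, and in (c)–(e) also in $H$, $A$ and $\log|\Pi|$. Algorithms in (c)–(e) must succeed with probability $2/3$. The following are equivalent.*

- *(a) $\mathcal G_k$ has generators of polynomial sample size.*
- *(b) $\mathcal G_k$ has energy learners of polynomial sample size.*
- *(c) On every $\mathcal G_k$-problem, polynomially many episodes suffice to output distributions within $\epsilon$ of $d_h^\pi$, simultaneously for all $\pi\in\Pi$ and all $h$.*
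- *(d) On every $\mathcal G_k$-problem, polynomially many episodes suffice to find an $\epsilon$-optimal policy.*
- *(e) On every well-covered $\mathcal G_k$-problem, polynomially many online episodes and offline episodes of the uniform policy suffice to find an $\epsilon$-optimal policy.*
- *(f) $D(\mathcal G_k,\epsilon)$ is polynomial.*

Statement (c) formalizes generation without distribution shift. It is therefore possible for exactly those convex classes for which RL is possible.

## 5 Examples and Ablation of the Hypotheses

### 5.1 Classes Covered by the Theory

**Bounded energies.** Take any base distribution $p_0$ and $e^k$ tilts of it, each at most $Cp_0$. Their convex hull has an $\epsilon$-net of log-size $k\lceil C/\epsilon^2\rceil$ (Lem. A.3). RL is thus sample efficient for this class, although its dimension and the rank of the dynamics may be exponential in $k$.

**Density features.** The distributions in a known $k$-dimensional subspace have entropy $O(k\log(3/\epsilon))$. Only the state distributions of $\Pi$ must lie in the subspace. The transitions need not have low rank.

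**Block MDPs.** With a finite decoder class, the ratio of two replay distributions depends only on the latent state, so least squares is an energy learner. Thm. 4.2 applies even when the emissions cannot be learned.

### 5.2 Ablation of Mixtures and of the Learning Curve

Mixtures cannot be dropped. A point mass is learned from one sample, yet a deterministic binary tree with one hidden rewarding leaf requires $\Omega(2^H)$ episodes.

Thm. 4.2 uses the learner at two accuracies, the second determined by the sample size at the first. A guarantee at one small accuracy is not enough.

**Proposition 5.1.** *For every prime $q$ and every $L\ge1$, there is a convex class $\mathcal G$ with $b=O(L\log q)$ that has a $(\mathrm{poly}(q,L),10/q)$-generator. Nevertheless, finding a $1/2$-optimal policy on $\mathcal G$-problems with $A=q$, $H=L+2$ and $|\Pi|=q^L$ requires at least $q^L/10-1$ episodes.*

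## 6 Related Work

**Densities and Ratios in RL.** EDIS (Liu et al., 2024) motivates the combination of a generative prior and a contrastive energy. Clipped ratios are used for exploration by Huang et al. (2023) and Amortila et al. (2024a), and Amortila et al. (2024b) use weight functions under pushforward coverability. The closest precedent for Thm. 3.1 is van der Laan and Kallus (2026). They use contraction of the forward recursion to avoid completeness, and retained mass to diagnose coverage. Our version allows nonconvex candidate sets by using the comparison sets of Yatracos (1985). Our rates are generally weaker than those of specialized methods. The gain is that the structural hypotheses disappear and a converse holds.

**Lower Bounds and Characterizations.** Combination locks with undecodable observations are a standard source of hardness (Sekhari et al., 2021; Krishnamurthy et al., 2025). Those constructions choose their own observation distributions, whereas Thm. 4.3 must work inside an arbitrary given convex class. Jia et al. (2023) study learnability as a property of the policy class. Rohatgi and Foster (2025) identify a necessary and sufficient *computational* oracle for Block MDPs. We know of no earlier characterization in terms of the class of state distributions. Lem. A.2 is inspired by the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), and represents a density by the region under its graph, as in correlated sampling (Holenstein, 2007).

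## 7 Conclusion

Over a convex class of state distributions, generative modeling, contrastive learning, shift-free generation, online RL and offline-to-online RL are all polynomially learnable, or none of them is. CES enumerates policies and learner outputs, so the equivalence is statistical and makes no claim about running time. We have not optimized the exponents.

## A Proofs

### A.1 Proof of Thm. 3.1

**Lemma A.1.** *Suppose $\mathrm{err}(f;d,\mu)\le\alpha$, and let $\beta=(C+1)|f\mu-(1-f)d|$. Then $\|\beta\|\le(C+1)\alpha$. Moreover, $w_f\mu\le d+\beta$ everywhere, and $w_f\mu\ge d-\beta$ wherever $w_f<C$.*

*Proof.* Where $w_f<C$, we have $w_f\mu-d=(1+w_f)(f\mu-(1-f)d)$. Where $w_f=C$, we have $f\ge C/(C+1)$, so $C\mu-d\le(C+1)(f\mu-(1-f)d)$. ∎

Let $F_h$ and $T_h^\pi$ be the expectations of $\hat F_h$ and $\hat T_h^\pi$. Together with the reward averages, there are at most $3H|\Pi||\mathcal W||\mathcal B|\le6H|\Pi|e^{6mb}$ empirical means, each with summands in $[0,CA]$. By Hoeffding's inequality, all are within $\xi$ of their expectations with probability at least $1-\delta$. We work on this event, fix $\pi$, and write $d_h=d_h^\pi$.

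**A feasible sequence exists.** For each $h\ge2$, some output $f$ has $\mathrm{err}(f;d_h,\mu_h)\le\alpha$. Let $w_h^*=w_f$, with $\beta_h$ as in Lem. A.1. Put $w_1^*\equiv1$ and $\beta_1=0$. Then
$$F_{h+1}(w_{h+1}^*,B)\le d_{h+1}(B)+(C+1)\alpha,\qquad T_h^\pi(w_h^*,B)\le d_{h+1}(B^c)+(C+1)\alpha,$$
so $w^*$ satisfies (1). Also $d_h-w_h^*\mu_h\le(d_h-C\mu_h)_++\beta_h$ pointwise. Summing over $s$ and $h$ gives $\hat U(\pi)\le U_C(\pi)+H\zeta$.

**Feasible sequences are accurate up to their missing mass.** Let $w$ be feasible, and put
$$e_h=\|(w_h\mu_h-d_h)_+\|,\qquad u_h=1-F_h(w_h,\mathcal S).$$
Then $e_1=0$ and $\|(d_h-w_h\mu_h)_+\|=e_h+u_h$.

Take $B=\{w_{h+1}>w_{h+1}^*\}$. Outside $B$, we have $w_{h+1}\mu_{h+1}-d_{h+1}\le\beta_{h+1}$. On $B$ we have $w_{h+1}^*<C$, so $w_{h+1}\mu_{h+1}-d_{h+1}\ge-\beta_{h+1}$. Therefore
$$
\begin{aligned}
e_{h+1}&\le F_{h+1}(w_{h+1},B)-d_{h+1}(B)+(C+1)\alpha\\
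&\overset{(a)}{\le} d_{h+1}(B^c)-T_h^\pi(w_h,B)+4\zeta\\
&=\sum_s(d_h-w_h\mu_h)(s)\,P_h^\pi(B^c|s)+4\zeta\ \le\ e_h+u_h+4\zeta,
\end{aligned}
$$
where (a) uses (1), and $P_h^\pi$ is the state transition kernel under $\pi$.

For $w=w^\pi$, it follows that
$$\|w_h\mu_h-d_h\|=2e_h+u_h\le2\sum_j(u_j)_++8H\zeta\le2\hat U(\pi)+10H\zeta .$$
Each of the $H$ reward terms has error at most this quantity plus $\xi$, which gives the last claim. ∎

### A.2 Proof of Thm. 4.1

Partition $\mathcal S$ into sets $B_1,\dots,B_K$ so that $d_k$ attains the maximum on $B_k$. We must bound $\Psi=\sum_kd_k(B_k)$.

Draw indices $j_1,\dots,j_{2m}$ and $j_1',\dots,j_{2m}'$ independently and uniformly from $[K]$, and set
$$p=\frac1{2m}\sum_id_{j_i},\qquad q=\frac1{2m}\sum_id_{j_i'} .$$
Both lie in $\mathcal R$. Generate each of the learner's samples by first picking a uniform slot $i\in[2m]$ and then sampling from that component.

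Condition on the chosen slots. Let $V$ and $V'$ be sets of $m$ slots that were unused for $p$ and $q$ respectively. The output $f$ is independent of the indices in these slots. Put $X=\bigcup_{i\in V}B_{j_i}$ and $X'=\bigcup_{i\in V'}B_{j_i'}$. Testing against the function $\mathbf 1_X-\mathbf 1_{X'}$ gives
$$\mathrm{err}(f;p,q)\ge\sum_{X}(1-f)p+\sum_{X'}fq-q(X)-p(X').$$

Each state lies in $X$ with probability at most $m/K$, and $X$ is independent of $q$. Hence $\mathbb E\,q(X)\le m/K$, and likewise $\mathbb E\,p(X')\le m/K$. Next,
$$\mathbb E\sum_X(1-f)p\ \ge\ \frac1{2m}\sum_{i\in V}\mathbb E\sum_{B_{j_i}}(1-f)d_{j_i}=\frac1{2K}\sum_k\sum_{B_k}(1-\mathbb Ef)\,d_k .$$
In the same way, $\mathbb E\sum_{X'}fq\ge\frac1{2K}\sum_k\sum_{B_k}(\mathbb Ef)\,d_k$. Adding the four bounds and averaging over the slots yields $\alpha\ge\Psi/(2K)-2m/K$. ∎

### A.3 Proof of Thm. 4.2

Run CES with $C=K$, learner accuracy $\alpha_1$, and confidence $\delta/K$ per round. Choose the smallest $N$ with $\xi\le\epsilon/(44H)$, so that $H\zeta\le\epsilon/22$. A round costs $HN$ episodes, and $KHN$ has the stated order. With probability at least $1-\delta$, Thm. 3.1 holds in each of the first $K$ rounds.

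Let $\Psi_k=\sum_h\sum_s\max_{i\le k}d_h^{\pi_i}(s)$, so $\Psi_1=H$. In round $k\le K$, we have $C\mu_h\ge\max_{i\le k}d_h^{\pi_i}$. If CES continues, then
$$\Psi_{k+1}-\Psi_k\ge U_C(\pi_{k+1})>\frac\epsilon4-\frac\epsilon{22}>\frac\epsilon5 .$$

Suppose it continues $K$ times. Applying Thm. 4.1 at each step, with accuracy $\epsilon/(20H)$, gives
$$(K+1)\frac\epsilon5\le\Psi_{K+1}\le4H\,m\Big(\frac\epsilon{20H}\Big)+(K+1)\frac\epsilon{10}.$$
This implies $K+1\le K$, a contradiction.

So CES stops, with $\hat U(\pi)\le\epsilon/4$ for all $\pi$. Thm. 3.1 then bounds every distribution error by $\epsilon$ and every return error by $H\epsilon$. ∎

### A.4 Proof of Thm. 4.3

We first construct a prior under which a short message says little about the pointwise values of two random distributions.

**Lemma A.2 (Stable prior).** *Let $\mathcal F\subseteq\Delta(\mathcal S)$ be finite, with $D=\log|\mathcal F|\ge70$. There is a prior $\Lambda$ on $\mathcal F$ such that independent $\theta_+,\theta_-\sim\Lambda$ satisfy the following.*

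1. *$\Pr(\theta_+=\theta_-)\le0.02$.*
2. *Let $\phi$ be a vector-valued function on $[0,1]^2$ that is $\ell$-Lipschitz in each argument, and put $\phi_s=\phi(\theta_+(s),\theta_-(s))$. For every jointly distributed random variable $W$ taking at most $e^I$ values,*
$$\mathbb E\sum_s\big\|\mathbb E[\phi_s\mid W]-\mathbb E\phi_s\big\|\le30\,\ell\sqrt{bI/D}.$$

*Proof.* For a prior $\Lambda$, let $\rho_\Lambda(s,x)=\Pr_{\theta\sim\Lambda}(\theta(s)\ge x)$. This is a probability density on $\mathcal S\times[0,1]$ and is at most one. Its differential entropy $\mathsf h(\rho_\Lambda)$ therefore lies in $[0,b]$.

Let $\mathsf H$ denote Shannon entropy and put $\gamma=100b/D$. Choose $\Lambda$ to maximize the continuous function
$$\gamma\,\mathsf H(\Lambda)-\mathsf h(\rho_\Lambda).$$
Comparison with the uniform prior gives $\mathsf H(\Lambda)\ge0.99D$. If the largest atom of $\Lambda$ has mass $t$, then $\mathsf H(\Lambda)\le\log2+(1-t)D$. Hence $t\le0.02$, which proves part 1.

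Now let $V$ be any finite random variable, and let $\Lambda_V$ be the posterior of $\theta\sim\Lambda$ given $V$. Compare $\Lambda$ with $\Lambda_V$ in the objective and average over $V$. Since $\mathbb E\rho_{\Lambda_V}=\rho_\Lambda$, we obtain
$$\mathbb E\,\mathrm{KL}(\rho_{\Lambda_V}\|\rho_\Lambda)=\mathsf h(\rho_\Lambda)-\mathbb E\,\mathsf h(\rho_{\Lambda_V})\le\gamma\,\mathsf I(\theta;V),$$
where $\mathsf I$ is mutual information.

An $\ell$-Lipschitz function satisfies $\psi(u)=\psi(0)+\int_0^1\psi'(x)\mathbf 1\{u\ge x\}\,dx$. Thus, for $\ell$-Lipschitz functions $\psi_s$ that may depend on $V$, Pinsker's inequality gives
$$\mathbb E\sum_s\big\|\mathbb E_{\Lambda_V}\psi_s(\theta(s))-\mathbb E_\Lambda\psi_s(\theta(s))\big\|\le\ell\,\mathbb E\|\rho_{\Lambda_V}-\rho_\Lambda\|\le\ell\sqrt{2\gamma\,\mathsf I(\theta;V)}. \tag{2}$$

Put $\bar\phi_s(u)=\mathbb E\,\phi(u,\theta_-(s))$. We apply (2) twice.

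- Take $\theta=\theta_-$, $V=(W,\theta_+)$ and $\psi_s=\phi(\theta_+(s),\cdot)$. By independence, $\mathsf I(\theta_-;V)=\mathsf I(\theta_-;W\mid\theta_+)\le I$. With Jensen's inequality, this bounds the distance from $\mathbb E[\phi_s|W]$ to $\mathbb E[\bar\phi_s(\theta_+(s))|W]$.
- Take $\theta=\theta_+$, $V=W$ and $\psi_s=\bar\phi_s$. This bounds the distance from the latter to $\mathbb E\phi_s$.

The total is at most $2\ell\sqrt{2\gamma I}\le30\ell\sqrt{bI/D}$. ∎

Suppose now that $D=D(\mathcal G,\epsilon)>c\,n^3b^2(H/\epsilon)^9$ for a large constant $c$. Draw $\theta_\pm$ from the stable prior on a largest $\epsilon$-separated subset of $\mathcal G$. Independently draw a uniform secret $a^*\in\{0,1\}^{H-1}$.

**Step 1: hidden labels.** Write $\theta_\pm=\nu(1\pm g)$, where $\nu=(\theta_++\theta_-)/2$, $|g|\le1$ and $\sum\nu g=0$. Let
$$M=\lceil20H/\epsilon\rceil,\qquad Z=\{j/M:\ j\in\mathbb Z,\ |j|\le M\}.$$
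Round $g(s)$ to $Z$ without bias, using the kernel $R(z|s)=(1-M|g(s)-z|)_+$. Define
$$Q(z,s,z')=\nu(s)R(z|s)R(z'|s),\qquad\sigma(z)=\sum_{s,z'}Q(z,s,z'),$$
$$\eta(z)=\sum_{s,z'}z'\,Q(z,s,z')=\sum_s\nu(s)g(s)R(z|s).$$
Then
$$\sum_z\eta(z)=\sum_zz\sigma(z)=0,\qquad|z\sigma(z)-\eta(z)|\le\sigma(z)/M. \tag{3}$$

Let $v=\sum_z\operatorname{sgn}(z)\eta(z)=\sum_s\nu|g|\min(1,M|g|)\ge0$. If $\theta_+\ne\theta_-$, then $v\ge\epsilon/2-1/M\ge0.45\epsilon$.

**Step 2: two label kernels.** Consider any $(\sigma,\eta)$ that satisfies (3) and has $v\ge0.4\epsilon$. Put
$$\kappa=\frac1{2H},\qquad\varphi(z)=z\sigma(z)-\eta(z),\qquad\chi(z)=\sigma(z)\Big(\operatorname{sgn}z-\sum_y\sigma(y)\operatorname{sgn}y\Big).$$
Split $\sigma=\sigma_0+\sigma_1$, where $\sigma_0(z)=\min\{\sigma(z),\sigma(-z)\}$. With the convention $0/0=0$, define
$$\Sigma(z,z')=(1-\kappa)\sigma(z)\mathbf 1\{z'=z\}+\kappa\,\sigma(z)\sigma(z')+\frac{1-\kappa}{v}\chi(z)\varphi(z'),$$
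$$\Gamma(z,z')=\tfrac12\sigma_0(z)\big(\mathbf 1\{z'=z\}+\mathbf 1\{z'=-z\}\big)+\frac{\sigma_1(z)\sigma_1(z')}{\|\sigma_1\|}.$$

Both are probability distributions with both marginals equal to $\sigma$. For $\Sigma$, this uses $\sum\chi=\sum\varphi=0$. Its nonnegativity follows from $|\chi|\le2\sigma$, $|\varphi|\le\sigma/M$ and $2/(vM)\le\kappa$.

View them as Markov kernels by conditioning on the first coordinate. Then
$$\Sigma\ \text{ maps }\ \sigma+\lambda\eta\ \text{ to }\ \sigma(z)\big(1+(1-\kappa)\lambda z\big),\qquad\Gamma\ \text{ maps }\ \sigma(z)(1+\lambda z)\ \text{ to }\ \sigma. \tag{4}$$
The first identity holds because $\sum_z\eta\chi/\sigma=v$, so $\eta$ is mapped to $(1-\kappa)(\eta+\varphi)$. The second holds because $\sigma_0$ is even and $\sum_zz\sigma_1(z)=0$.

**Step 3: the MDP.** Assume $\theta_+\ne\theta_-$, and start from $s_1\sim\theta_+$. From state $s$ at step $h<H$, the transition proceeds as follows.

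1. Draw a label $z\sim R(\cdot|s)$.
2. Update the label by $\Sigma$.
3. If the action differs from $a_h^*$, also update it by $\Gamma$.
4. Given the resulting label $z$, draw $s'$ with probability $\nu(s')R(z|s')/\sigma(z)$.

The only reward comes at step $H$: draw $z\sim R(\cdot|s_H)$, and pay $1$ with probability $(1+\operatorname{sgn}z)/2$ and $0$ otherwise. Labels are never shown to the agent.

Item 1 maps $\nu(1+\lambda g)$ to $\sigma+\lambda\eta$, and item 4 maps $\sigma(z)(1+\lambda z)$ to $\nu(1+\lambda g)$. By (4), every $\pi\in\Pi$ therefore has $d_h^\pi=\nu(1+\lambda g)$. Here $\lambda=(1-\kappa)^{h-1}$ if its first $h-1$ actions are correct, and $\lambda=0$ otherwise. These distributions lie in $\mathcal G$ by convexity.

For $h\ge2$, we have $d_h^{\rm unif}\ge\nu/2$ and $d_h^\pi\le2\nu$, so the problem is well covered. Since $(1-\kappa)^{H-1}\ge1/2$,
$$J(a^*)\ge\frac12+\frac12\sum_z\sigma(z)\operatorname{sgn}z+\frac v4. \tag{5}$$

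**Step 4: a test that uses only sample streams.** Let $n'=\lceil4000/\epsilon^2\rceil$, so that $n+n'\le4002n$. Let $T=200|Z|H(n+n')$. The test receives $a^*$ and three streams, consisting of $T$ i.i.d. draws from $Q$, $\Sigma$ and $\Gamma$ respectively.

It simulates the MDP by rejection sampling. To apply a kernel at label $z$, it reads the relevant stream until an entry begins with $z$. An entry $(z,s,z')$ of the $Q$-stream supplies both the next state $s$ and the label $z'$ later drawn from that state. To start an episode, the test accepts an entry of the $Q$-stream with probability $(1+z)/2$.

The test runs the algorithm for $n$ episodes and then runs its output for $n'$ episodes. It *accepts* if a stream runs out, or if the last $n'$ rewards average more than $1/2+\epsilon/40$.

**Step 5: the streams are close to fixed symmetric streams.** Let $\bar Q,\bar\sigma,\bar\eta,\bar v$ be the expectations of $Q,\sigma,\eta,v$ over the prior. Conditions (3) are preserved by averaging, and $\bar v\ge0.98\cdot0.45\epsilon\ge0.4\epsilon$. So Step 2, applied to $(\bar\sigma,\bar\eta)$, defines $\bar\Sigma$ and $\bar\Gamma$. On the event $\theta_+=\theta_-$, set $\Sigma=\bar\Sigma$ and $\Gamma=\bar\Gamma$.

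Swapping $\theta_+$ and $\theta_-$ negates $g$, so $\bar Q(z,s,z')=\bar Q(-z,s,-z')$. Hence $\bar\sigma$ is even, $\bar\eta$ is odd, and $\bar\Sigma(z,z')=\bar\Sigma(-z,-z')$. The kernel $\bar\Gamma$ multiplies the label by a fair sign.

The array $Q(\cdot,s,\cdot)$ is a fixed function of $(\theta_+(s),\theta_-(s))$. It is $5M$-Lipschitz in each argument, because $R\otimes R$ is $4M$-Lipschitz in $g$ and $\nu\,|\partial g/\partial\theta_\pm|\le1$. Put
$$I=T\log(|\mathcal S||Z|^2),\qquad\omega=150M\sqrt{bI/D}.$$
Lem. A.2 gives $\mathbb E\|\mathbb E[Q|W]-\bar Q\|\le\omega$ whenever $W$ takes at most $e^I$ values. We use this in two ways.

- Take $W$ to be each prefix of the $Q$-stream. Replacing one entry at a time shows that the law of this stream is within $T\omega$ of $\bar Q^{\otimes T}$.
- Take $W$ to record which coordinates of $\sigma-\bar\sigma$ are nonnegative. It has at most $2^{|Z|}\le e^I$ values, so $\mathbb E\|\sigma-\bar\sigma\|=\mathbb E\|\mathbb E[\sigma|W]-\bar\sigma\|\le\omega$. The same argument applies to $\eta$.

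Thus $\Delta=\|\sigma-\bar\sigma\|+\|\eta-\bar\eta\|$ satisfies $\mathbb E\Delta\le2\omega$.

For a distinct pair, $\|\sigma_1\|\le\Delta$, so $\|\Gamma-\bar\Gamma\|\le3\Delta$. The factors $\chi$, $\varphi$ and $v$ differ from their barred versions by at most $3\Delta$, $\Delta$ and $\Delta$. In both versions, $\|\chi\|\le2$, $\|\varphi\|\le1/M\le\epsilon$ and $v\ge0.4\epsilon$. Hence $\|\Sigma-\bar\Sigma\|=O(\Delta/\epsilon)$.

Consequently, the joint law of the three streams is within $O(T\omega/\epsilon)$ of independent streams from $\bar Q,\bar\Sigma,\bar\Gamma$. Since $T=O(nHM)$ and $I=O(TbM)$,
$$(T\omega/\epsilon)^2=O\big(n^3b^2H^9\epsilon^{-8}/D\big)=O(1/c).$$
For $c$ large enough, the two stream laws are within $0.01$. By Markov's inequality, we also have $\Pr(\Delta>\epsilon/40)\le0.01$.

**Step 6: the test nevertheless separates them.** Consider the true streams. With probability at least $0.97$, the pair is distinct and $\Delta\le\epsilon/40$. Then (5) gives $J(a^*)\ge1/2+\epsilon/10$.

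With unlimited streams the simulation is exact, so the output has value at least $1/2+\epsilon/20$ with probability at least $2/3$. In that case Hoeffding's inequality gives acceptance with probability at least $0.99$. Truncating the streams only increases acceptance. Overall, the test accepts with probability more than $0.6$.

Now consider the symmetric streams, extended indefinitely. The symmetries in Step 5 have two consequences.

First, the states and label magnitudes form a Markov process whose law depends on neither the actions nor $a^*$. Each magnitude has the law of $|z|$ under $\bar\sigma$, so each label has law at most $2\bar\sigma$. A kernel application therefore reads at most $2|Z|$ entries in expectation. Each stream is used at most $H$ times per episode, so some stream runs out with probability at most $0.03$.

Second, a wrong action multiplies the label by an independent fair sign. All later kernels commute with negation of the label. So in any episode whose action sequence differs from $a^*$, the reward is a fair coin independent of the states and actions.

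Until $a^*$ is played, the interaction can thus be coupled with one that is independent of $a^*$ and has fair-coin rewards. There, $a^*$ is played with probability at most $(n+n')2^{-(H-1)}\le0.01$. The reward threshold is exceeded with probability at most $0.01$. Hence the test accepts with probability at most $0.05$.

The two acceptance probabilities differ by more than $0.5$, contradicting Step 5. ∎

### A.5 Proof of Thm. 4.4

We use the following result (Yatracos, 1985; Devroye and Lugosi, 2001, Ch. 7). If $\mathcal G$ has an $\epsilon$-net of $e^D$ distributions, then the minimum-distance estimate from $m$ samples of any $p\in\mathcal G$ satisfies
$$\mathbb E\|\hat p-p\|\le3\epsilon+O\big(\sqrt{(D+1)/m}\big). \tag{6}$$

**(a)⇒(b)** was shown in Sec. 2.2.

**(b)⇒(d)** is Thm. 4.2, since convexity gives $\mathcal R_h\subseteq\mathcal G_k$.

**(d)⇒(e)** is immediate.

**(e)⇒(f).** For $|\Pi|=2^{H-1}$ and accuracy $\epsilon/20$, the algorithm uses at most $n=\mathrm{poly}(k,H,1/\epsilon)$ episodes, and we may assume $n\ge\epsilon^{-2}$. Some $H=O(\log(2k/\epsilon))$ then satisfies $H\ge\log_2n+20$. Apply Thm. 4.3.

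**(f)⇒(a).** A maximal $\epsilon$-separated set is an $\epsilon$-net. Apply (6).

**(a)⇒(c).** Run CES with $\delta=0.1$. Then train a generator on fresh samples from each final $\mu_h$, to expected error $\epsilon/(10HK)$. With probability at least $0.9$, all estimates satisfy $\|\hat\mu_h-\mu_h\|\le\epsilon/K$. Since $w_h^\pi\le K$, we get $\|w_h^\pi\hat\mu_h-d_h^\pi\|\le2\epsilon$. Normalizing at most doubles this error.

**(c)⇒(f).** Take $H=A=1$, so that episodes are samples from an arbitrary $\theta\in\mathcal G_k$. Suppose $m$ episodes suffice, and let $\mathcal F\subseteq\mathcal G_k$ be $3\epsilon$-separated. An output is within $\epsilon$ of at most one member of $\mathcal F$, so
$$\tfrac23|\mathcal F|\le\sum_{x\in\mathcal S_k^m}\sum_{\theta\in\mathcal F}\Pr\big(\|\hat p-\theta\|\le\epsilon\mid x\big)\le|\mathcal S_k|^m .$$
Taking logarithms gives (f). ∎

### A.6 Proof of Prop. 5.1

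**Lemma A.3 (Maurey's sampling argument).** *If distributions $g_1,\dots,g_k$ are all at most $Cp_0$ for a distribution $p_0$, then their convex hull has an $\epsilon$-net of size at most $k^{\lceil C/\epsilon^2\rceil}$.*

*Proof.* Given a mixture $p$, average $t$ components drawn independently according to its weights. The variance at $s$ is at most $Cp_0(s)p(s)/t$. By Cauchy–Schwarz, the expected $\ell_1$ error is at most $\sqrt{C/t}$. ∎

**The class.** Let $Y=q^{2L+1}H^2$ and $\mathcal S=\mathbb F_q^L\times\mathbb F_q\times[Y]$. For $u\in\mathbb F_q^L$, let $g_u$ be the law of $(x,\langle u,x\rangle,y)$ with $x$ and $y$ independent and uniform. Let $\mathcal G$ contain all distributions within $2/q$ of $\operatorname{conv}\{g_u\}$.

Each $g_u$ is at most $q$ times the uniform distribution. By Lem. A.3, $\mathcal G$ has a $3/q$-net of log-size $q^3L\log q$. Then (6) gives the generator.

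**The MDP.** Choose a uniform secret $u^*$ and a uniform set $B\subset[Y]$ of size $Y/q$. Start from $g_0$. The coordinate $x$ stays fixed, and the second coordinate records the first action. The code $y$ is redrawn at every step, as follows.

- If the first action is not $\langle u^*,x\rangle$, codes are uniform on $[Y]$ and there is no reward.
- Otherwise, codes are uniform on $B^c$ as long as the subsequent actions follow $u_1^*,u_2^*,\dots$, and uniform on $B$ after any mistake. The final reward is $\mathbf 1\{y\notin B\}$.

Policy $\pi_u$ plays $\langle u,x\rangle,u_1,\dots,u_L$. For $u\ne u^*$, the second case has probability $1/q$. For $u=u^*$, the codes after step 1 are uniform on $B^c$. Either way, $\|d_h^{\pi_u}-g_u\|\le2/q$ for $h\ge2$. This is therefore a $\mathcal G$-problem, and $J(\pi_{u^*})=1$.

**The lower bound.** Suppose $n+1\le q^L/10$, and run the algorithm's output for one extra episode. Since $B$ is uniform, a code that is not a repeat is uniform among unseen values, whichever set it was drawn from. The codes can thus be coupled with independent uniform ones, except with probability $(q+1)((n+1)H)^2/Y\le0.02$.

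In the coupled process, observations are independent of $u^*$ until the sequence $u^*$ is played. That happens with probability at most $(n+1)q^{-L}\le0.1$. So a reward is seen with probability at most $0.12$, whereas a successful algorithm sees one in the extra episode with probability at least $1/3$. ∎

## B Pseudo-Code

**Algorithm 1: Certified Energy Sampling**

1. Set $K$, $C$, $\alpha_1$ and $N$ as in Thm. 4.2 and Appx. A.3. Form $\mathcal W$ and $\mathcal B$, and pick any $\pi_1\in\Pi$.
2. For $k=1,\dots,K$:
   - For each $h$, collect $N$ tuples. For each tuple, follow a uniformly chosen policy among $\pi_1,\dots,\pi_k$ to step $h$, then act uniformly.
   - Compute $w^\pi$, $\hat U(\pi)$ and $\hat J(\pi)$ for all $\pi\in\Pi$. Report failure if some policy has no feasible sequence.
   - If $\max_\pi\hat U(\pi)\le\epsilon/4$, return the energies $-\log w_h^\pi$ and the policy $\arg\max_\pi\hat J(\pi)$.
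   - Otherwise, set $\pi_{k+1}=\arg\max_\pi\hat U(\pi)$.
3. Report failure.
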